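# How Many Firms Can Share a Band? Competition with Traffic Splitting and Spectrum Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms sharing a band can soften price competition by using different sensing information or different channels. We ask how many firms can stay profitable in this way. Each firm first splits its traffic among sensing operators and channels, and then sets a price. Congestion is linear and sensing fees are proportional to traffic. We study equilibria in which play is pure, every firm is profitable, and small changes in a split cause small changes in prices.

Without license holders, such an equilibrium has at most two firms under linear demand and at most three under fixed demand. This holds for any number of channels and sensing operators, and any correlation among their reports. With $m$ license holders, there are $O(\log(m+1))$ unlicensed firms, and at most two if no licensed service is a complement of another service. Under linear demand, an unlicensed duopoly with no licensed rivals earns at most $3/4$ of the cartel profit, and this bound is attained.

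## I. Introduction

The Citizens Broadband Radio Service (CBRS) lets commercial firms transmit in the 3.5 GHz band while federal incumbents are absent. A spectrum access firm (SA) learns when it may transmit from an Environmental Sensing Capability operator (ESC). An SA in the Priority Access (PA) tier has a licensed channel. An SA in the General Authorized Access (GAA) tier has only the unlicensed channels, which anyone may use. A main purpose of the GAA tier is to let many firms compete.

Ghosh and Berry [1], building on [2], showed that information shapes this competition. GAA firms with the same ESC drive their prices to zero, while firms with different ESCs can both earn a profit. They conclude that there can be no more GAA firms than ESCs. Their analysis covers two SAs and two nested ESCs, and they leave larger markets open. It suggests that a richer supply of ESCs, or of channels, would support more competitors.

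We show that this fails once firms can split their traffic. In [1], the PA firm sends an exogenous fraction $\alpha$ of its users to the unlicensed band. We let GAA firms choose such fractions, across both channels and ESCs. We also replace the lump-sum ESC fee of [1] by a fee proportional to traffic. A firm can then move a few users onto a rival's access plan. The key fact is that, apart from one symmetric configuration, three unlicensed firms on their own cannot all be deterred from doing so.

Our model belongs to the literature on price competition with congestion [3], [4]. Wang and Berry [5] study the choice of $\alpha$ by license holders, with unlicensed entrants that offer identical services. Berry et al. [6] study intermittent spectrum under quantity competition. The closest conclusion to ours is the natural oligopoly of Shaked and Sutton [7], [8]. There, products differ in a single quality, and the bound on the number of firms depends on the spread of consumer incomes. Our bound holds in any dimension and does not depend on the parameters.

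Our demand system has the hedonic-linear form of Pellegrino [9]. Miyashita [10] and Rodrigues [11] study product design with such demand, under quantity and price competition respectively. In both papers each firm has a characteristic that rivals cannot copy, and any number of firms can be active. Anderson and Neven [12] study a duopoly in which consumers, rather than firms, combine products. We know of no earlier dimension-free bound of the kind proved here.

All our bounds concern equilibria with pure play on the equilibrium path in which every SA is profitable. Except in Theorem 3, they also require prices to respond continuously to small changes of plan.

We first reduce the incentive to imitate a rival to one inequality (Section III). Without PA firms, these inequalities allow at most two SAs under linear demand and three under fixed demand (Section IV). We then add any number of PA firms, and show that the continuity requirement can be dropped when demand is linear and services are strict substitutes (Section V). Finally, we bound the profit of the unlicensed duopoly and construct an equilibrium attaining the bound (Section VI). Proofs are in the Appendix.

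## II. System Model

There are $k$ GAA SAs and $m$ PA SAs, with $n=k+m\ge2$. The band is divided into finitely many channels, and channel $c$ has bandwidth $W_c$. Each PA SA has a channel of its own. The other channels are unlicensed and have total bandwidth $U$.

### A. ESCs

There are finitely many ESCs. ESC $e$ reports that the band is free on an event $A_e$ of positive probability, and never does so when an incumbent is present. The events may be correlated in any way. ESC $e$ charges an exogenous fee $\phi_e\ge0$ per user. We call an ESC *best* if its event contains all the others. We assume that a best ESC exists only where we say so.

### B. SAs

The *plan* $\sigma_i$ of SA $i$ is a probability distribution over pairs $(e,c)$. A fraction $\sigma_i(e,c)$ of its users is served on channel $c$ whenever ESC $e$ permits. A GAA SA may choose any plan on the unlicensed channels. The plan of a PA SA may be chosen strategically or fixed by a regulator.

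In state $\omega$, the fraction of SA $i$'s users active on channel $c$ is
$$f_i(\omega,c)=\sum_e\sigma_i(e,c)\mathbf 1_{A_e}(\omega).$$
Let $p_i\ge0$ be its price net of ESC fees, and $\lambda_i$ its mass of users. Its profit is $p_i\lambda_i$.

### C. User's Subscription Model

A user who is served obtains a value $v>0$ and incurs a congestion cost equal to the load on its channel divided by the bandwidth. Define
$$q(f)=\mathbb E\sum_c f(\omega,c),\qquad \langle f,g\rangle=\mathbb E\sum_c\frac{f(\omega,c)g(\omega,c)}{W_c},$$
and let $a_i=vq(f_i)-\sum_{e,c}\sigma_i(e,c)\phi_e$. A user of SA $i$ then has expected payoff
$$a_i-p_i-\sum_j\langle f_i,f_j\rangle\lambda_j .$$
Both $a_i$ and $f_i$ are linear in $\sigma_i$. We consider two kinds of demand.

- **Linear demand.** When a total mass $Q$ subscribes, the marginal user has outside option $sQ$, where $s\ge0$.
- **Fixed demand.** A mass $\Lambda$ always subscribes. Here we set $s=0$.

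Let $\Gamma_{ij}=\langle f_i,f_j\rangle+s$. The Wardrop equilibria of the users are the maximizers of
$$\Phi(\lambda)=(a-p)^\top\lambda-\tfrac12\lambda^\top\Gamma\lambda \tag{1}$$
over $\lambda\ge0$, subject to $\mathbf 1^\top\lambda=\Lambda$ under fixed demand.

The demand in [1] agrees locally with linear demand at $s=0$ when some users stay out. It agrees locally with fixed demand when users have positive surplus. We do not treat its boundary case, in which all users subscribe and have zero surplus.

### D. Multi-Stage Market Equilibrium

The SAs first choose plans, then choose prices, and the users then subscribe. A *market equilibrium* is a subgame perfect equilibrium with non-random plans and prices on the equilibrium path. Prices may be randomized off the path.

**Definition 1.** A market equilibrium is *profitable* if $p_i\lambda_i>0$ for every $i$. It is *regular* if, as the size of a unilateral change of plan tends to zero, all prices in the support of the ensuing play tend to the equilibrium prices.

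Any positive entry cost forces the entrants' equilibrium to be profitable. Regularity excludes answering an arbitrarily small change of plan by a jump to a different price equilibrium.

## III. Second Stage Equilibrium

**Lemma 1.** *In a profitable market equilibrium, demand near the equilibrium prices is $\lambda=\lambda^0-Hp$, with $H$ symmetric and positive semidefinite. Under linear demand $H=\Gamma^{-1}$. Under fixed demand the kernel of $H$ is spanned by $\mathbf 1$. In both cases $\lambda_i=H_{ii}p_i$ at the equilibrium.*

Services $i$ and $j$ are *strict substitutes* if $H_{ij}<0$ and *complements* if $H_{ij}>0$. Complements can occur, for example when a third plan is close to a mixture of these two.

Let $D$ be the diagonal part of $H$, and define
$$K=D^{-1/2}HD^{-1/2},\qquad M=K(I+K)^{-1},\qquad y_i=\sqrt{p_i\lambda_i}. \tag{2}$$
Then $K$ has unit diagonal and $y=D^{1/2}p=D^{-1/2}\lambda$. The matrices $K$ and $M$ are positive semidefinite and have the same kernel, which is either trivial or spanned by a positive vector.

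**Lemma 2.** *In a regular profitable market equilibrium, any two GAA SAs $i\ne j$ satisfy*
$$M_{ii}\le M_{ij}\Big(2K_{ij}-\frac{y_i}{y_j}\Big). \tag{3}$$

This says that SA $i$ does not gain by moving a few users onto SA $j$'s plan. The left side reflects the gain from selling some of the rival's service. The right side reflects the rival's retaliation in price. The ESCs, channels and fees enter only through $K$ and $y$.

## IV. First Stage Decision without PA Firms

We first record two consequences of (3), which also hold when PA SAs are present. Subscripts that are sets denote submatrices and subvectors.

**Lemma 3.** *If (3) holds for $(i,j)$ and for $(j,i)$, then $K_{ij}<0$ and $M_{ij}<0$.*

**Lemma 4.** *Let $S$ be a set of three SAs such that (3) holds for every ordered pair in $S$. If $\xi\in\mathbb R^S$ is positive and $M_S\xi\ge0$, then*
$$\sum_{j\in S}\xi_jy_j^2\,(K_S\xi)_j\le0. \tag{4}$$

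By Lemma 3, any two GAA SAs must be strict substitutes. Without PA SAs, $K$ and $M$ therefore share a positive eigenvector. Applying Lemma 4 to it gives our main result.

**Theorem 1.** *Let $m=0$, and consider a regular profitable market equilibrium.*

*(a) Under linear demand, $n\le2$.*

*(b) Under fixed demand, $n\le3$. If $n=3$, the three SAs have the same net price and each serves $\Lambda/3$ users.*

Thus adding ESCs or channels cannot make room for further firms. With three or more SAs, zero-profit outcomes remain available. For example, suppose there is a best ESC and no fees, and all SAs use it, spread their traffic in proportion to bandwidth, and charge zero. Then no single SA can earn a profit by deviating.

Traffic splitting is essential. Take $s=0$, no fees, one channel, and $n$ ESCs with disjoint, equally likely events. If each SA must use a single ESC, then $n$ local monopolies form an equilibrium.

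The exception in (b) is a true equality case of (3). Three SAs on three equal channels, with a common ESC, satisfy all six inequalities with equality. We do not determine whether this configuration also resists large deviations.

The proof uses only that the pairs $(a_i,f_i)$ range over a common convex set, with $f_i$ in an inner product space. Theorem 1 therefore applies to price competition under any demand system of the form (1) in which firms can blend one another's product designs.

## V. First Stage Decision with PA Firms

A GAA SA cannot copy a licensed plan, so (3) may fail for pairs involving a PA SA. The GAA tier nevertheless stays small.

**Theorem 2.** *Let $m\ge1$, and consider a regular profitable market equilibrium.*

*(a) Suppose demand is linear with $s=0$, there are no ESC fees, and there is a best ESC. Suppose each PA SA $l$ uses that ESC and spreads a fraction $\alpha_l\in[0,1]$ of its users over the unlicensed channels in proportion to bandwidth. Then $k\le2$.*

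*(b) Under either kind of demand, if no PA service is a complement of any other service, then $k\le2$.*

*(c) Under either kind of demand, and for arbitrary PA plans,*
$$k\le\min\Big\{2+\sqrt{2m+6},\ \ 4+4\log_{9/4}\frac{m+3}{2}\Big\}.$$

Part (a) has license holders of the kind studied in [1], in any number and with any offloading fractions. Part (c) gives $k\le4$ with one license holder. CBRS issues at most seven licenses in an area, and for $m\le7$ it gives $k\le6$.

The next result allows arbitrary equilibrium play, including randomized prices, after a change of plan.

**Theorem 3.** *Under linear demand and for any $m\ge0$, a profitable market equilibrium in which all services are pairwise strict substitutes has $k\le2$, whether or not it is regular.*

## VI. Profits and Social Welfare

Social welfare is the sum of the SAs' profits and the users' surplus, with ESC fees counted as costs.

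**Theorem 4.** *Let demand be linear, $m=0$ and $k=2$.*

*(a) In a regular profitable market equilibrium, joint profit is at most $3/4$ of what a single owner of both SAs could earn. If $s=0$, social welfare is at most $3/4$ of its optimum.*

*(b) Suppose there are no fees, there is a best ESC whose event has probability $q$, and the channels form two groups of equal bandwidth. Let $\hat s=sU/q\le4$ and $\eta=\sqrt{(1+\hat s)/5}$. Then there is a regular profitable market equilibrium in which both SAs use the best ESC and charge $vq/4$. SA 1 places a fraction $(1+\eta)/2$ of its users on the first group, and SA 2 places that fraction on the second. This equilibrium attains the profit bound in (a), and its welfare relative to the optimum is*
$$1-\Big(\frac{2-\hat s}{4(1+\hat s)}\Big)^2\ \ge\ \frac34 .$$

Part (b) shows that Theorem 1(a) is sharp. For the homogeneous users of [1], where $s=0$, the two firms split their traffic about 72% to 28% in opposite directions. They recover exactly three quarters of the optimal welfare without any license.

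## VII. Conclusion

When firms can split their traffic, the means by which they differentiate also let them imitate one another. In the regular profitable equilibria of the linear model, this leaves room for two unlicensed firms on their own, or at most three under fixed demand, however rich the sensing market is.

Our results do not cover randomized plans, nonlinear congestion, or lump-sum fees for using a second ESC. Irregular equilibria are covered only under the assumptions of Theorem 3. We also do not know whether the bound in Theorem 2(c) can be replaced by two.

## Appendix

A *Stieltjes matrix* is symmetric and positive definite with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative [13]. For $i\ne j$ we write $\kappa_{ij}=-K_{ij}$ and $\mu_{ij}=-M_{ij}$. Once Lemma 3 applies, (3) reads
$$M_{ii}-2\kappa_{ij}\mu_{ij}\le\mu_{ij}\,y_i/y_j. \tag{5}$$

### A. Proof of Lemma 1

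Let $V=\mathbb R^n$ under linear demand and $V=\mathbf 1^\perp$ under fixed demand. We claim that $\Gamma$ is positive definite on $V$.

Otherwise $\Gamma z=0$ for some nonzero $z\in V$, and we may assume $z_i>0$ for some $i$. Since $\lambda>0$ maximizes $\Phi$, so does $\bar\lambda=\lambda+tz$ for small $t>0$. If SA $i$ lowers its price by $\varepsilon$, every new Wardrop equilibrium $\lambda'$ satisfies
$$\Phi(\lambda')+\varepsilon\lambda_i'\ge\Phi(\bar\lambda)+\varepsilon\bar\lambda_i .$$
Hence $\lambda'_i\ge\bar\lambda_i>\lambda_i$, and a small price cut is profitable. This contradiction proves the claim.

For nearby prices the maximizer is therefore unique, positive and affine in $p$. Its slope is $-H$, where $H=Z(Z^\top\Gamma Z)^{-1}Z^\top$ and the columns of $Z$ are a basis of $V$. The first-order condition for $p_i$ is $\lambda_i=H_{ii}p_i$. ∎

### B. Proof of Lemma 2

Let SA $i$ switch to $(1-t)\sigma_i+t\sigma_j$. Put $\tau=t/(1-t)$ and $B=I+t(e_j-e_i)e_i^\top$, where $e_i,e_j$ are unit vectors. Since $\mathbf 1^\top B=\mathbf 1^\top$, the new function (1) at $(\lambda',p')$ equals the old one at $\tilde\lambda=B\lambda'$ and $\tilde p=B^{-\top}p'$. Explicitly,
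$$\lambda_i'=(1+\tau)\tilde\lambda_i,\qquad \lambda'_j=\tilde\lambda_j-\tau\tilde\lambda_i,\qquad \tilde p_i=(1+\tau)p'_i-\tau p'_j,$$
and all other coordinates are unchanged. For small $t$ and $p'$ near $p$ we have $\tilde\lambda=\lambda^0-H\tilde p$, so the new slope matrix is $H'=B^{-1}HB^{-\top}$.

By regularity, the ensuing prices lie in this neighborhood. There, each expected profit is strictly concave in the SA's own price. The prices are thus non-random and satisfy $\lambda'_l=H'_{ll}p'_l$ for all $l$. These conditions are
$$\begin{aligned}
\tilde\lambda_i&=H_{ii}(\tilde p_i+\tau\tilde p_j),\\
\tilde\lambda_j&=\tau\tilde\lambda_i+(H_{jj}-2\tau H_{ij}+\tau^2H_{ii})\tilde p_j,\\
\tilde\lambda_l&=H_{ll}\tilde p_l\qquad(l\ne i,j).
\end{aligned}\tag{6}$$
Since $H+D$ is positive definite, they have a unique solution for small $\tau$, and it is smooth in $\tau$. SA $i$ earns $(\lambda_i')^2/H'_{ii}=\tilde\lambda_i^2/H_{ii}$.

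Let a dot denote the derivative of $\tilde\lambda$ or $\tilde p$ at $\tau=0$. Then $\dot\lambda=-H\dot p$. Also (6) gives $\dot\lambda=D\dot p+g$, where
$$g_i=H_{ii}p_j,\qquad g_j=\lambda_i-2H_{ij}p_j,$$
and the other entries of $g$ are zero. Therefore $\dot\lambda=H(H+D)^{-1}g=D^{1/2}MD^{-1/2}g$. The square root of SA $i$'s profit has derivative
$$\frac{\dot\lambda_i}{\sqrt{H_{ii}}}=\sqrt{\frac{H_{ii}}{H_{jj}}}\,\Big[M_{ii}y_j+M_{ij}(y_i-2K_{ij}y_j)\Big].$$
In equilibrium this is nonpositive, which is (3). ∎

### C. Proof of Lemma 3

If $n=2$ and demand is fixed, then $K_{12}=-1$ and $M=K/3$, so the claim holds. In every other case no kernel vector is supported on $\{i,j\}$, so $M_{\{i,j\}}$ is positive definite. Let $r=y_i/y_j$.

Suppose $M_{ij}\ge0$. Add the two inequalities, and use $K_{ij}\le1$ and $r+1/r\ge2$. This gives $M_{ii}+M_{jj}\le2M_{ij}$, contradicting positive definiteness. Hence $M_{ij}<0$.

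Now suppose $K_{ij}\ge0$. Then $M_{ii}\le|M_{ij}|r$ and $M_{jj}\le|M_{ij}|/r$. So $M_{ii}M_{jj}\le M_{ij}^2$, again a contradiction. ∎

### D. Proof of Lemma 4

For each labeling $S=\{i,j,l\}$, put
$$w_l=\xi_i\xi_j\mu_{ij}>0,\qquad Y_j=\xi_jy_j,\qquad Y=Y_i+Y_j+Y_l.$$
The assumption $M_S\xi\ge0$ gives $\xi_i^2M_{ii}\ge w_l+w_j$. Multiplying (5) by $\xi_i/(\xi_j\mu_{ij})$, we obtain
$$1+\frac{w_j}{w_l}\le\frac{Y_i}{Y_j}+\frac{2\kappa_{ij}\xi_i}{\xi_j}.$$
Add the same inequality with $i$ and $l$ exchanged. Since $\kappa_{ij}\xi_i+\kappa_{lj}\xi_l=\xi_j-(K_S\xi)_j$, the result is
$$w_j\sum_{h\in S}\frac1{w_h}+\frac{2(K_S\xi)_j}{\xi_j}\le\frac Y{Y_j}.$$
Multiply by $Y_j^2$ and sum over $j$:
$$\Big(\sum_h\frac1{w_h}\Big)\Big(\sum_jw_jY_j^2\Big)+2\sum_j\xi_jy_j^2(K_S\xi)_j\le Y^2 .$$
The first term is at least $Y^2$ by the Cauchy–Schwarz inequality, so (4) follows. ∎

### E. Proof of Theorems 1 and 2(b)

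Suppose $k\ge3$. By Lemmas 2 and 3, and by the hypothesis in Theorem 2(b), all off-diagonal entries of $K$ are nonpositive. Then $I+K$ is Stieltjes, so the off-diagonal entries of $M=I-(I+K)^{-1}$ are nonpositive too.

Join two SAs when $K_{ij}<0$. By Lemma 3, all GAA SAs lie in one connected component $C$. The Perron–Frobenius theorem, applied to $I-K_C$, gives a positive vector $\xi$ with $K_C\xi=\theta\xi$. Here $\theta\ge0$ because $K$ is positive semidefinite. As $K_C$ is a diagonal block of $K$, we also have $M_C\xi=\frac{\theta}{1+\theta}\xi$.

Let $S$ be any three GAA SAs. Deleting the columns outside $S$ removes only nonpositive terms, so $K_S\xi_S\ge0$ and $M_S\xi_S\ge0$. Lemma 4 then forces $K_S\xi_S=0$. By positive semidefiniteness, $\xi_S$ extended by zeros lies in the kernel of $K$. So demand is fixed and $n=k=3$. This proves Theorem 2(b) and the bounds in Theorem 1.

It remains to describe the case $n=3$. Write $\kappa_1=\kappa_{23}$, $\kappa_2=\kappa_{13}$ and $\kappa_3=\kappa_{12}$, labeled so that $\kappa_3$ is smallest. The equation $\det K=0$ reads
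$$\kappa_1^2+\kappa_2^2+\kappa_3^2+2\kappa_1\kappa_2\kappa_3=1, \tag{7}$$
so $\kappa_3\le1/2$. With $\Delta=\det(I+K)$, computing cofactors and using (7) gives
$$\Delta M_{11}=3-\kappa_2^2-\kappa_3^2,\qquad \Delta\mu_{12}=2\kappa_3+\kappa_1\kappa_2 .$$
Hence (5) for $(1,2)$, and symmetrically for $(2,1)$, becomes
$$2-4\kappa_3^2+\kappa_1^2\le(2\kappa_3+\kappa_1\kappa_2)\frac{y_1}{y_2},\qquad 2-4\kappa_3^2+\kappa_2^2\le(2\kappa_3+\kappa_1\kappa_2)\frac{y_2}{y_1}.$$
By Cauchy–Schwarz, the product of the left sides is at least $(2-4\kappa_3^2+\kappa_1\kappa_2)^2$. So $2-4\kappa_3^2\le2\kappa_3$, that is, $\kappa_3\ge1/2$.

By (7), all three $\kappa$'s equal $1/2$. The displayed inequalities then give $y_1=y_2$, and by symmetry $y_1=y_2=y_3$. The kernel of $K$ contains both $\mathbf 1$ and $D^{1/2}\mathbf 1$, so the $H_{ii}$ are equal. Prices and user masses are therefore equal. ∎

### F. Proof of Theorem 2(a)

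Let $T$ and $O$ be the sets of GAA and PA SAs, and suppose $k\ge3$. Put $G=K^{-1}=D^{1/2}\Gamma D^{1/2}$, so that $M^{-1}=I+G$. Let $\zeta=(D^{1/2}a)_T$.

For $j\in T$ and $l\in O$ we have $\Gamma_{jl}=\alpha_lq(f_j)/U=\alpha_la_j/(vU)$. Thus every column of $G_{TO}$ is a multiple of $\zeta$. The Wardrop condition $a-p=\Gamma\lambda$ reads $D^{1/2}a=(I+G)y$, so $(I+G_T)y_T$ is also a multiple of $\zeta$. The Schur complement formulas are
$$(K_T)^{-1}=G_T-G_{TO}(G_O)^{-1}G_{OT},\qquad (M_T)^{-1}=I+G_T-G_{TO}(I+G_O)^{-1}G_{OT}.$$
Put $g=(K_T)^{-1}y_T$ and $\xi=y_T+g$. It follows that both $\xi$ and $(M_T)^{-1}y_T$ are multiples of $\zeta$. Both vectors are positive, because $K_T$ and $M_T$ are Stieltjes by Lemma 3. Hence $M_T\xi$ is a positive multiple of $y_T$.

Take any three SAs $S\subseteq T$. Deleting columns as before gives $M_S\xi_S\ge0$ and $K_Sg_S\ge y_S$. Therefore
$$(K_S\xi_S)_j\ge2y_j-\sum_{i\in S\setminus j}\kappa_{ij}y_i.$$
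Lemma 4 and the inequality $y_j^2y_i\le\frac23y_j^3+\frac13y_i^3$ now give, with all indices in $S$,
$$2\sum_j\xi_jy_j^3\le\sum_{i\ne j}\kappa_{ij}\xi_jy_j^2y_i\le\frac23\sum_j\xi_jy_j^3\sum_{i\ne j}\kappa_{ij}+\frac13\sum_iy_i^3\sum_{j\ne i}\kappa_{ij}\xi_j. \tag{8}$$

The first inner sum is at most $2$. For the second, note that $g_i=y_i+\sum_{j\in T\setminus i}\kappa_{ij}g_j$. This gives $y_T\le g$, hence $\xi\le2g$, and so
$$\sum_{j\ne i}\kappa_{ij}\xi_j\le2\sum_{j\ne i}\kappa_{ij}g_j<2g_i<2\xi_i.$$
The right side of (8) is thus less than $(\frac43+\frac23)\sum_j\xi_jy_j^3$, a contradiction. ∎

### G. Proof of Theorem 2(c)

We use the following fact. Suppose $P$ is positive semidefinite, with unit diagonal and nonpositive off-diagonal entries. Then $I-P$ is nonnegative with largest eigenvalue at most $1$, so by Perron–Frobenius $\|I-P\|\le1$. In particular $\|P\|\le2$, and every row of $I-P$ has Euclidean norm at most $1$.

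Let $T$ and $O$ be as above. Since $K$ is positive semidefinite, $\|K\|\le\|K_T\|+\|K_O\|\le2+m$. Hence $M\succeq K/(m+3)$. Concavity of $x/(1+x)$ and $K_{jj}=1$ give $M_{jj}\le1/2$. Thus
$$\frac1{m+3}\le M_{jj}\le\frac12. \tag{9}$$

Let $S\subseteq T$ have $r\ge3$ elements, and put $z_j=1/y_j$. Since $z^\top M_Sz\ge0$, some $i\in S$ has $(M_Sz)_i\ge0$. That is, $\sum_{j\in S\setminus i}\mu_{ij}y_i/y_j\le M_{ii}$. Summing (5) over $j\in S\setminus i$ gives
$$(r-2)M_{ii}\le2\sum_{j\in S\setminus i}\kappa_{ij}\mu_{ij}.$$
Apply the fact to $K_S$, and to $M_S$ rescaled to have unit diagonal. It yields $\sum_j\kappa_{ij}^2\le1$ and $\sum_j\mu_{ij}^2\le M_{ii}\max_{j\in S}M_{jj}$. By Cauchy–Schwarz,
$$\frac{\max_{j\in S}M_{jj}}{\min_{j\in S}M_{jj}}\ge\frac{(r-2)^2}{4}. \tag{10}$$

Taking $S=T$ and using (9) gives the first bound. Taking $r=5$ shows that an interval $[x,9x/4)$ contains $M_{jj}$ for at most four GAA SAs. The range (9) is covered by $1+\lfloor\log_{9/4}\frac{m+3}2\rfloor$ such intervals, which gives the second bound. ∎

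### H. Proof of Theorem 3

After a small change of plan as in Appendix B, the slope matrix is still Stieltjes and the solution of (6) is still positive. In this subgame, write $H=\Gamma^{-1}$ for the slope matrix and $(p^*,\lambda^*)$ for the prices and user masses that (6) determines. We show that in every mixed price equilibrium each SA $i$ earns at least $p_i^*\lambda_i^*$. The argument examines the lowest prices played, in the spirit of [14].

Demand is continuous and piecewise affine in prices. On a piece where the set of active SAs is $S$, its slope is $-(\Gamma_S)^{-1}$. The matrix $(\Gamma_S)^{-1}$ is a Schur complement of $H$, so it has nonpositive off-diagonal entries and diagonal entries at most $H_{ii}$. Thus $\lambda_i$ is nondecreasing in rivals' prices, and falls at rate at most $H_{ii}$ in $p_i$.

Let $\underline p_i$ be the lowest price in SA $i$'s support. It is a best response, so a small increase does not pay. This implies that SA $i$'s expected demand at $\underline p_i$ is at most $H_{ii}\underline p_i$. By monotonicity, $\lambda_i(\underline p)\le H_{ii}\underline p_i$.

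Put $\hat p=a-\Gamma\lambda(\underline p)$ and $d=\hat p-p^*$, so that $\lambda(\underline p)=\lambda^*-Hd$. The Wardrop conditions give $\hat p\le\underline p$, with equality for SAs that are active at $\underline p$. There are two cases.

- If SA $i$ is active at $\underline p$, then $\lambda_i^*=H_{ii}p_i^*$ gives $(Hd)_i+H_{ii}d_i\ge0$.
- If it is inactive, then $(Hd)_i=\lambda_i^*>0$.

A Stieltjes matrix therefore maps $d$ to a nonnegative vector. So $d\ge0$ and $\underline p\ge p^*$. By charging $p^*_i$, SA $i$ then obtains at least $\lambda_i^*$ users, as claimed.

Consequently a positive derivative in Appendix B again gives a profitable deviation, and (3) holds. Appendix E uses only (3) and the signs of the entries of $K$, so $k\le2$. ∎

### I. Proof of Theorem 4

**(a)** By Lemma 3, $K_{12}=-\gamma$ with $0<\gamma<1$. Then $M_{11}=M_{22}=\frac{2-\gamma^2}{4-\gamma^2}$ and $\mu_{12}=\frac\gamma{4-\gamma^2}$. So (5) becomes
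$$(2-3\gamma^2)y_2\le\gamma y_1,\qquad(2-3\gamma^2)y_1\le\gamma y_2.$$
Let $\Pi=y_1^2+y_2^2$ be the joint profit. Multiplying these inequalities by $y_2$ and $y_1$ respectively and adding gives $(2-3\gamma^2)\Pi\le2\gamma y_1y_2$. Hence
$$E:=\lambda^\top\Gamma\lambda=y^\top K^{-1}y=\frac{\Pi+2\gamma y_1y_2}{1-\gamma^2}\ge3\Pi .$$

Since $a^\top\lambda=\Pi+E$, a single owner who serves $t\lambda$ earns $t(\Pi+E)-t^2E$. The maximum over $t$ is $(\Pi+E)^2/(4E)$, which is at least $4\Pi/3$ when $E\ge3\Pi$. If $s=0$, users have no surplus, so welfare equals $\Pi$.

**(b)** Give plans the inner product $\langle f,g\rangle_s=\langle f,g\rangle+s$, which is that of the augmented vectors $(f,\sqrt s)$. Let $f_0$ use the best ESC and spread traffic in proportion to bandwidth. Put $N=\|f_0\|_s^2=(1+\hat s)q/U$.

The proposed plans are $f_1=(1\pm\eta)f_0$ and $f_2=(1\mp\eta)f_0$, where the sign depends on the group of channels. They satisfy
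$$\|f_i\|_s^2=\tfrac65N,\qquad\langle f_1,f_2\rangle_s=\tfrac45N,\qquad\langle f_i,f_0\rangle_s=N.$$

*Normalization.* Let $\beta=vq/\sqrt N$, and for any plan let $b(f)=vq(f)/(\beta\|f\|_s)$. Since $\langle f,f_0\rangle_s=q(f)/U+s\ge Nq(f)/q$, we have
$$b(f)\le\cos\angle(f,f_0), \tag{11}$$
with equality for plans that use only the best ESC.

For any two plans, let $\gamma\in[0,1]$ be the cosine of their angle, $\delta=\sqrt{1-\gamma^2}$, and $b_i=b(f_i)$. Put $x_i=\|f_i\|_s\lambda_i/\beta$ and $P_i=p_i/(\beta\|f_i\|_s)$. A user's payoff from SA $i$, net of the outside option, is then a positive multiple of $b_i-P_i-x_i-\gamma x_j$. SA $i$'s profit is $\beta^2P_ix_i$.

*Prices in every subgame.* For $\gamma<1$, demand $x_i$ is the positive part of
$$\min\Big\{b_i-P_i,\ \frac{b_i-P_i-\gamma(b_j-P_j)}{\delta^2}\Big\}.$$
Profit is thus concave in $P_i$ wherever demand is positive. The first-order conditions, one-sided at the kink, give the following equilibria.

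- If $(2-\gamma^2)b_i>\gamma b_j$ for both SAs, then both are active, with
$$P_i=\frac{(2-\gamma^2)b_i-\gamma b_j}{4-\gamma^2},\qquad x_i=\frac{P_i}{\delta^2}.$$
- If $(2-\gamma^2)b_j\le\gamma b_i$, then SA $j$ charges zero and has no users, while $P_i=\min\{b_i/2,\ b_i-b_j/\gamma\}$.

The second case also covers $\gamma=1$, with indifferent users choosing SA $i$. We use these prices in all subgames.

At the proposed plans, $\gamma=2/3$ and $b_1=b_2=\sqrt{5/6}$. The first case applies strictly, so prices vary continuously nearby. Each SA charges $vq/4$ and earns $\frac3{32}\beta^2$.

*Deviations.* By symmetry, let SA 1 deviate. By (11) and the triangle inequality for angles, $b_1\le(\sqrt5\gamma+\delta)/\sqrt6$. If both SAs remain active, then
$$\sqrt{P_1x_1}=\frac{P_1}{\delta}\le\frac{\sqrt5\gamma\delta+2-\gamma^2}{\sqrt6\,(4-\gamma^2)}\le\frac3{4\sqrt6}.$$
The last step is equivalent to $(2\delta-\sqrt5\gamma)^2\ge0$. Hence $P_1x_1\le3/32$.

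If SA 2 is excluded, then $x_1\le1$ and $P_1\le b_1-b_2\le1-\sqrt{5/6}<3/32$. If SA 1 is excluded, it earns zero. No deviation is profitable.

*Profit and welfare.* For arbitrary plans and user masses, put $R=\sum_iq(f_i)\lambda_i\le qQ$. By Cauchy–Schwarz, the total congestion cost is at least $R^2/(qU)$. Joint profit and welfare are therefore at most
$$vR-\frac{(1+\hat s)R^2}{qU}\qquad\text{and}\qquad vR-\frac{(2+\hat s)R^2}{2qU},$$
respectively. Equality holds when the aggregate load is proportional to $f_0$ and all plans use the best ESC.

The first expression has maximum $\beta^2/4$, and the equilibrium earns $3\beta^2/16$. The second is maximized at $R^*=vqU/(2+\hat s)$. In equilibrium the load is proportional to $f_0$ and $R=3vqU/(4(1+\hat s))$. The welfare ratio is thus $1-(1-R/R^*)^2$, which is the stated value. ∎

## References

[1] A. Ghosh and R. Berry, "Competition with three-tier spectrum access and spectrum monitoring," arXiv:1902.10198, 2019.

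[2] A. Ghosh, R. Berry, and V. Aggarwal, "Spectrum measurement markets for tiered spectrum access," *IEEE ICC*, 2018.

[3] D. Acemoglu and A. Ozdaglar, "Competition and efficiency in congested markets," *Mathematics of Operations Research*, 2007.

[4] T. Nguyen, H. Zhou, R. Berry, M. Honig, and R. Vohra, "The cost of free spectrum," *Operations Research*, 2016.

[5] X. Wang and R. Berry, "The impact of bundling licensed and unlicensed wireless service," *IEEE INFOCOM*, 2018.

[6] R. Berry, M. Honig, T. Nguyen, V. Subramanian, and R. Vohra, "The value of sharing intermittent spectrum," *Management Science*, 2020.

[7] A. Shaked and J. Sutton, "Relaxing price competition through product differentiation," *Review of Economic Studies*, 1982.

[8] A. Shaked and J. Sutton, "Natural oligopolies," *Econometrica*, 1983.

[9] B. Pellegrino, "Product differentiation and oligopoly: A network approach," *American Economic Review*, 2025.

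[10] M. Miyashita, "Characteristics design: A hedonic approach to optimal product differentiation," arXiv:2601.21573, 2026.

[11] A. Rodrigues, "Endogenous product design: A linear demand approach," arXiv:2602.02833, 2026.

[12] S. Anderson and D. Neven, "Market efficiency with combinable products," *European Economic Review*, 1989.

[13] A. Berman and R. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.

[14] P. Milgrom and J. Roberts, "Rationalizability, learning, and equilibrium in games with strategic complementarities," *Econometrica*, 1990.
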